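# A chain of majorization orders with applications to the comparison of arbitrary order statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each $j\ge1$ we introduce a partial order on positive vectors, called rank-$j$ majorization, which is defined by one explicit polynomial inequality for each coordinate. For two independent heterogeneous exponential samples of the same size, we prove that rank-$j$ majorization of the hazard rates implies the usual stochastic order for each of the $j$ largest order statistics. The theorem contains the Khaledi–Kochar theorem on the $p$-larger order and the Bon–Păltănea comparison with a homogeneous sample, and it gives the Pledger–Proschan theorem as a limit. The new order cannot be weakened within the class of criteria that compare continuous functions of the $m$ smallest rates, $m=1,2,\dots$, and are valid for all sample sizes. In contrast, for $j\ge2$ no $f$-majorization with $f$ continuous and strictly monotone improves on weak majorization. We also treat Fréchet and exponentiated scale samples, a class of scale models, and a class of samples with an Archimedean copula.

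## 1 Introduction

Order statistics describe the lifetimes of redundant systems: a system that needs $j$ of its $n$ components fails at time $X_{n-j+1:n}$. Their comparison for heterogeneous exponential samples rests on three theorems. Pledger and Proschan [12] showed that majorization of the hazard rates orders every order statistic. Khaledi and Kochar [8] showed that the weaker $p$-larger order is enough for the maximum. Bon and Păltănea [5] found the exact condition for a given order statistic to dominate that of a homogeneous sample, and Yu [15] extended their result to the hazard rate and dispersive orders. Other models have been studied along the same lines, for example the scale model in [7], the Fréchet distribution in [6], and dependent samples in [1] and [13]. See [2] for a review.

Much of this work looks for conditions on the parameters that are weaker than majorization. The $p$-larger order [4] and reciprocal majorization [16] are two such conditions. Bashkar, Torabi, Dolati and Belzunce [3] treated them together as $f$-majorization, that is, majorization after a transformation $f$ of the parameters, and applied this notion to extreme order statistics. This raises the question of which notion of majorization belongs to a given order statistic. For exponential maxima the answer is the $p$-larger order. For a general intermediate order statistic, we know of no earlier majorization order that compares two heterogeneous samples and reduces to the exact condition of [5] when the second sample is homogeneous.

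We construct such an order for every $j$. Our main result, Theorem 3.1, gives the three classical theorems as two special cases and a limit. Theorem 3.6 shows that the order cannot be weakened among continuous criteria of the same form that are valid for all sample sizes. Theorem 3.4 shows that it is necessary to go beyond $f$-majorization. The order is a sufficient condition: for a single pair of heterogeneous samples it is not necessary in general.

Section 2 defines the new orders and develops the tools for working with them. Section 3 contains the comparisons of order statistics and the optimality results, and Section 4 concludes.

The words increasing and decreasing are meant in the weak sense. We write $[m]=\{1,\dots,m\}$, $\mathbf 1=(1,\dots,1)$ and
$$\mathcal D_n=\{\boldsymbol x:0<x_1\le\dots\le x_n\}.$$
Parameter vectors are always arranged so that they lie in $\mathcal D_n$, and $\sigma_m(\boldsymbol x)=x_1+\dots+x_m$. The subvector indexed by $S$ is $\boldsymbol x_S$. The $h$th elementary symmetric polynomial is $e_h$, with $e_0=1$ and $e_{-1}=0$.

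## 2 Preliminaries on majorization and the new orders

We write $X\le_{\rm st}Y$ if $P(X>t)\le P(Y>t)$ for all $t$. For majorization we follow [11].

**Definition 1.** Let $\boldsymbol x,\boldsymbol y\in\mathcal D_n$.

(i) $\boldsymbol x$ weakly supermajorizes $\boldsymbol y$, written $\boldsymbol x\stackrel{\rm w}{\succeq}\boldsymbol y$, if $\sigma_m(\boldsymbol x)\le\sigma_m(\boldsymbol y)$ for all $m$. It majorizes $\boldsymbol y$ if equality also holds for $m=n$. The same terms apply to real vectors after increasing rearrangement.

(ii) $\boldsymbol x$ is $p$-larger than $\boldsymbol y$ if $x_1\cdots x_m\le y_1\cdots y_m$ for all $m$.

(iii) $\boldsymbol x$ $f$-majorizes (weakly $f$-supermajorizes) $\boldsymbol y$ if $(f(x_i))_i$ majorizes (weakly supermajorizes) $(f(y_i))_i$.

We need one known result on the Schur polynomials $s_\kappa$.

**Lemma 2.1 (Khare and Tao [9]).** Let $\kappa\subseteq\rho$ be partitions, where $\kappa$ has at most $N$ parts. Then $s_\rho/s_\kappa$ is increasing in each variable on $(0,\infty)^N$.

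The ratio is zero if $\rho$ has more than $N$ parts. We use only the cases
$$s_{(1^h)}=e_h,\qquad s_{(2^h)}=e_h^2-e_{h-1}e_{h+1},\qquad s_{(2^h,1)}=e_he_{h+1}-e_{h-1}e_{h+2}.$$
By symmetry, if $\boldsymbol x\in\mathcal D_n$, then such a ratio evaluated at $\boldsymbol x_{S\setminus i}$ is decreasing in $i\in S$.

We can now define the new orders.

**Definition 2.** For $j\ge1$, $\boldsymbol x\in\mathcal D_n$ and $m\le n$, let
$$
c_{j,m}(\boldsymbol x)=
\begin{cases}
(x_1+\dots+x_m)^2+(j-m)(x_1^2+\dots+x_m^2), & m<j,\\
e_{m-j+1}(x_1,\dots,x_m), & m\ge j.
\end{cases}
$$
We say that $\boldsymbol x$ *rank-$j$ majorizes* $\boldsymbol y$, written $\boldsymbol x\succeq_j\boldsymbol y$, if $c_{j,m}(\boldsymbol x)\le c_{j,m}(\boldsymbol y)$ for $m=1,\dots,n$.

When $j$ is fixed we write $c_m$ for $c_{j,m}$. This polynomial is homogeneous, and it is strictly increasing and unbounded in each of $x_1,\dots,x_m$. Let $M_m(\boldsymbol x)>0$ be the associated mean, defined by $c_m(\boldsymbol x)=c_m(M_m(\boldsymbol x)\mathbf 1)$. The next lemma relates the new orders to the known ones.

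**Lemma 2.2.** Let $1\le j\le n$ and $k=n-j+1$.

(i) $\succeq_1$ is the $p$-larger order, and $\stackrel{\rm w}{\succeq}$ implies $\succeq_2$.

(ii) $\boldsymbol x\succeq_j\mu\mathbf 1$ if and only if $e_k(\boldsymbol x)\le\binom nk\mu^k$.

(iii) If $\sigma_m(\boldsymbol x)<\sigma_m(\boldsymbol y)$ for all $m$, then $\boldsymbol x+\tau\mathbf 1\succeq_j\boldsymbol y+\tau\mathbf 1$ for all large $\tau$.

*Proof.* (i) The first claim is immediate. The second holds because $c_{2,1}=2x_1^2$ and the $e_h$ are increasing and Schur-concave.

(ii) It is enough to show that $M_m\le M_{m+1}$. Let $m\ge j$ and $h=m-j+1$. Maclaurin's inequality gives $M_m\le\sigma_m/m\le\sigma_{m+1}/(m+1)$. Hence
$$
(h+1)c_{m+1}=\sum_{i\le m+1}x_i\,e_h(\boldsymbol x_{[m+1]\setminus i})\ge\sigma_{m+1}c_m\ge(h+1)\binom{m+1}{h+1}M_m^{h+1},
$$
which is the required inequality.

For $m\le j$, put $Q_m=\sum_{i\le m}x_i^2$ and $b_m=\sigma_m^2+(j-m)Q_m=jmM_m^2$. If $m<j$ and $u=x_{m+1}$, then
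$$
b_{m+1}-b_m=2\sigma_mu-Q_m+(j-m)u^2\ge\sigma_mu+(j-m)u^2\ge b_m/m.
$$
Thus $M_m\le M_{m+1}$ in this case too.

(iii) If $c_m$ has degree $d$, then
$$c_m(\boldsymbol x+\tau\mathbf 1)=\tau^dc_m(\mathbf 1)+\tau^{d-1}\partial_1c_m(\mathbf 1)\,\sigma_m(\boldsymbol x)+O(\tau^{d-2}),$$
and $\partial_1c_m(\mathbf 1)>0$. ∎

**Example 2.3.** For $j=2$, the values of $(c_1,\dots,c_4)$ at $(1,4,5,12)$ and $(2,3,6,10)$ are $(2,5,29,368)$ and $(8,5,36,396)$. So the first vector rank-2 majorizes the second, although it has the larger sum. On the other hand, $(1,3,4)$ majorizes $(2,2,4)$, while $c_{3,2}$ takes the values $26$ and $24$. So majorization does not imply $\succeq_3$.

We turn to the technical results. The following sign rule will be used several times. Let $a\in S$, and suppose that $u_i\ge0$ for $i\le a$ and $u_i\le0$ for $i>a$. Then
$$
\sum_{i\in S}w_iu_i\ \ge\ w_a\sum_{i\in S}u_i\qquad\text{if $w_i$ is decreasing in $i\in S$.}\tag{2.1}
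$$
The inequality is reversed if $w_i$ is increasing.

Fix $j\le n$ and $\boldsymbol x\in\mathcal D_n$. We attach two sets of weights to each nonempty $S\subseteq[n]$. If $h=|S|-j\ge0$, let
$$
p_i(S)=\frac{e_h(\boldsymbol x_{S\setminus i})}{e_h(\boldsymbol x_S)},\qquad
\delta_i(S)=p_i(S)-\frac{e_{h+1}(\boldsymbol x_{S\setminus i})}{e_{h+1}(\boldsymbol x_S)},\qquad i\in S.
$$
If $|S|\le j$, let
$$
\delta_i(S)=\frac{x_i}{e_1(\boldsymbol x_S)},\qquad p_i(S)=1+(j-|S|)\,\delta_i(S).
$$
The two definitions agree when $|S|=j$. For $\boldsymbol v\in\mathbb R^n$, put
$$
E(S)=\sum_{i\in S}p_i(S)v_i,\qquad \bar v(S)=\sum_{i\in S}\delta_i(S)v_i .
$$
Differentiating $c_m$ shows that $E([m])$ is a positive multiple of $\langle\nabla c_m(\boldsymbol x),\boldsymbol v\rangle$, for every $m$.

For $|S|\ge j$ the weights have a probabilistic meaning. Draw a $j$-subset $A$ of $S$ with probability proportional to $\prod_{i\in A}x_i^{-1}$. Then $p_i(S)=P(i\in A)$, and $p_i(S)-\delta_i(S)$ is the same probability for subsets of size $j-1$. This scheme is known as rejective sampling; see [14] for other comparisons of its inclusion probabilities.

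**Lemma 2.4.** Let $S\subseteq[n]$ be nonempty.

(i) The $\delta_i(S)$ are positive with sum $1$, and $\delta_i(S)/p_i(S)$ is increasing in $i\in S$.

(ii) If $S\subseteq S'\subseteq[n]$, then $\delta_i(S')/\delta_i(S)$ is decreasing in $i\in S$.

(iii) If $l\in[n]\setminus S$, then $E(S\cup l)-E(S)$ is a positive multiple of $v_l-\bar v(S)$.

*Proof.* In (ii) we may assume that $S'=S\cup l$. If $|S|<j$, then (i) and (ii) are immediate, and
$$
E(S\cup l)-E(S)=\bigl[1+(j-|S|-1)\,\delta_l(S\cup l)\bigr]\,\bigl(v_l-\bar v(S)\bigr).
$$

Now let $h=|S|-j\ge0$. The sampling interpretation gives $\sum_i\delta_i(S)=j-(j-1)=1$. Expanding $e_h(\boldsymbol x_S)$ and $e_{h+1}(\boldsymbol x_S)$ in $x_i$ gives
$$
\delta_i(S)=\frac{x_i\,s_{(2^h)}(\boldsymbol x_{S\setminus i})}{e_h(\boldsymbol x_S)\,e_{h+1}(\boldsymbol x_S)}>0 .
$$
Also, $1-\delta_i(S)/p_i(S)$ is proportional to $(e_{h+1}/e_h)(\boldsymbol x_{S\setminus i})$, which is decreasing in $i$. This proves (i).

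Up to a positive factor that does not depend on $i$, the ratio in (ii) equals
$$
\frac{s_{(2^{h+1})}(\boldsymbol x_{S\setminus i},x_l)}{s_{(2^h)}(\boldsymbol x_{S\setminus i})}
=\Bigl(\frac{s_{(2^{h+1})}}{s_{(2^h)}}+x_l\,\frac{s_{(2^h,1)}}{s_{(2^h)}}+x_l^2\Bigr)(\boldsymbol x_{S\setminus i}).
$$
This is decreasing in $i$ by Lemma 2.1.

Finally, let $\pi=p_l(S\cup l)>0$. Conditioning on whether $l\in A$ gives
$$E(S\cup l)=(1-\pi)E(S)+\pi\bigl(v_l+E(S)-\bar v(S)\bigr),$$
which proves (iii). ∎

Majorization is generated by transfers between two coordinates. We now describe the corresponding moves for $\succeq_j$. For $a\in[n]$, let $\boldsymbol v=\boldsymbol v^a(\boldsymbol x)$ be the solution of
$$
v_i=0\ \ (i<a),\qquad v_a=1,\qquad \langle\nabla c_m(\boldsymbol x),\boldsymbol v\rangle=0\ \ (a<m\le n).
$$
This system is triangular with positive diagonal, so $\boldsymbol v^a$ is a smooth vector field on $(0,\infty)^n$. Its flow increases $c_a$ and fixes every other $c_m$. The next lemma is the central step.

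**Lemma 2.5.** Let $\boldsymbol x\in\mathcal D_n$ and $\boldsymbol v=\boldsymbol v^a(\boldsymbol x)$.

(i) $v_{a+1}\le v_{a+2}\le\dots\le v_n\le0$.

(ii) $E(S)\ge0$ whenever $[a]\subseteq S\subseteq[n]$.

(iii) If $\boldsymbol y\in(0,\infty)^n$ and $y_i/x_i$ is increasing in $i$, then
$$L(\boldsymbol y):=\sum_{i=1}^nv_i\,e_{n-j}(\boldsymbol y_{[n]\setminus i})\ge0.$$

*Proof.* All three claims are trivial for $a=n$, so let $a<n$.

(i) The equation with $m=a+1$ gives $v_{a+1}<0$. Since $E([m])=0$ for all $m>a$, Lemma 2.4(iii) gives
$$
v_{m+1}=\bar v([m]),\qquad a<m<n.\tag{2.2}
$$
Suppose that $v_{a+1},\dots,v_m\le0$. Apply the reversed form of (2.1) with $u_i=p_i([m])v_i$ and $w_i=\delta_i([m])/p_i([m])$. It gives $\bar v([m])\le w_aE([m])=0$. By (2.2) and induction, $v_i\le0$ for all $i>a$.

Next let $l>a$, and suppose that $v_{a+1}\le\dots\le v_l$. We claim that
$$
\sum_{i<l}\delta_i(R)\,(v_i-v_l)\ge0\qquad\text{whenever }[l-1]\subseteq R\subseteq[n].\tag{2.3}
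$$
For $R=[l-1]$ the sum is $\bar v([l-1])-v_l$. This is positive if $l=a+1$, and it is zero otherwise by (2.2). The terms of this sum are nonnegative for $i\le a$ and nonpositive for $a<i<l$. Passing to a larger $R$ multiplies them by the positive weights $\delta_i(R)/\delta_i([l-1])$, which are decreasing by Lemma 2.4(ii). So (2.3) follows from (2.1).

For $l<n$, the choice $R=[l]$ gives $v_{l+1}=\bar v([l])\ge v_l$. Induction on $l$ proves (i), and it proves (2.3) for every $l>a$.

(ii) Start from $[n]$, where $E([n])=0$, and remove the elements of $[n]\setminus S$ in decreasing order. When $l$ is removed, the remaining set $R$ contains $[l-1]$. By (2.3) and (i),
$$
\bar v(R)-v_l=\sum_{i<l}\delta_i(R)(v_i-v_l)+\sum_{i\in R,\ i>l}\delta_i(R)(v_i-v_l)\ge0 .
$$
Lemma 2.4(iii) then gives $E(R)\ge E(R\cup l)$. Thus no removal decreases $E$.

(iii) Note that $\boldsymbol y\in\mathcal D_n$. Since $L$ is homogeneous, we may assume that $y_a=x_a$. Then $y_i\le x_i$ for $i<a$ and $y_i\ge x_i$ for $i>a$.

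First consider $\boldsymbol y'=(x_1,\dots,x_a,y_{a+1},\dots,y_n)$. We have
$$
\frac{L(\boldsymbol y')}{y'_1\cdots y'_n}=\sum_{|A|=j}\Bigl(\sum_{i\in A}v_i\Bigr)\prod_{i\in A}\frac1{y'_i}.
$$
The right side is affine in each of the variables $1/y'_i\in[0,1/x_i]$, $i>a$. At a vertex of this box, let $S\supseteq[a]$ be the set of indices with $1/y'_i=1/x_i$. The value there is zero if $|S|<j$, and is a positive multiple of $E(S)$ otherwise. Hence $L(\boldsymbol y')\ge0$ by (ii).

It remains to lower the coordinates $l<a$ from $x_l$ to $y_l$, one at a time. Put $h=n-j$. If $h=0$, then $L$ is constant. Otherwise one such step multiplies the $i$th term of $L$, for $i\ge a$, by
$$
w_i=\frac{q_i+y_l}{q_i+x_l}>0,
$$
where $q_i$ is $e_h/e_{h-1}$ evaluated at the current coordinates other than $i$ and $l$. The numbers $q_i$ decrease in $i\ge a$, and $y_l\le x_l$, so the $w_i$ also decrease. The terms with $i<a$ vanish. By (i) and (2.1), each step keeps $L$ nonnegative. ∎

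The following lemma replaces the Schur–Ostrowski criterion. It is a nonlinear version of the directional derivative test for cone orders in [11, Chapter 14].

**Lemma 2.6.** Let $j\le n$ and $I=(\tau,\infty)$ with $\tau\ge0$. Let $\Phi$ be continuously differentiable on $I^n$, and suppose that
$$\langle\nabla\Phi(\boldsymbol z),\boldsymbol v^a(\boldsymbol z)\rangle\ge0\qquad\text{for all }a\in[n],\ \boldsymbol z\in\mathcal D_n\cap I^n.$$
Then, on $\mathcal D_n\cap I^n$, $\boldsymbol x\succeq_j\boldsymbol y$ implies $\Phi(\boldsymbol x)\le\Phi(\boldsymbol y)$.

*Proof.* The set
$$\Omega=\{\boldsymbol z\in\mathcal D_n:\ z_1\ge x_1,\ \boldsymbol z\succeq_j\boldsymbol y,\ \Phi(\boldsymbol z)\ge\Phi(\boldsymbol x)\}$$
contains $\boldsymbol x$. It is compact, because $x_1^{n-j}z_n\le c_n(\boldsymbol z)\le c_n(\boldsymbol y)$ on $\Omega$. Let $\boldsymbol z$ maximize $\sum_mc_m$ on $\Omega$. It suffices to show that $\boldsymbol z=\boldsymbol y$.

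Suppose not, and let $b$ be the first index with $z_b\ne y_b$. Then $z_b<y_b$, since $c_b(\boldsymbol z)\le c_b(\boldsymbol y)$. Let $a$ be the last index with $z_a=z_b$. We have $z_i\le y_i$ for $i\le a$, strictly for $i=a$, so $c_a(\boldsymbol z)<c_a(\boldsymbol y)$. Moreover, either $a=n$ or $z_a<z_{a+1}$.

By Lemma 2.5(i), $v^a_i\le v^a_{i+1}$ on $\mathcal D_n$ for every $i\neq a$ with $i<n$. So the Euler polygons of $\boldsymbol v^a$ started at $\boldsymbol z$ stay in $\mathcal D_n$ for a fixed short time, and so does their limit, the integral curve. Along this curve, $z_1$ and $\Phi$ do not decrease, $c_a$ strictly increases, and the other $c_m$ are constant. For a short time the curve therefore stays in $\Omega$, which contradicts the choice of $\boldsymbol z$. ∎

As a first consequence, the new orders form a chain that ends with the $p$-larger order.

**Corollary 2.7.** For $2\le j\le n$, $\boldsymbol x\succeq_j\boldsymbol y$ implies $\boldsymbol x\succeq_{j-1}\boldsymbol y$.

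*Proof.* For $i\le m$, consider the ratio $\partial_ic_{j-1,m}/\partial_ic_{j,m}$. If $m\ge j$, it equals $(e_{m-j+1}/e_{m-j})(\boldsymbol x_{[m]\setminus i})$. If $m<j$, it is proportional to
$$\frac{\sigma_m+(j-1-m)x_i}{\sigma_m+(j-m)x_i}.$$
In both cases it is positive and decreasing in $i$. Since $\langle\nabla c_{j,m},\boldsymbol v^a\rangle\ge0$, Lemma 2.5(i) and (2.1) give $\langle\nabla c_{j-1,m},\boldsymbol v^a\rangle\ge0$ for $a\le m$. For $a>m$ this product is zero. Now apply Lemma 2.6 with $\Phi=c_{j-1,m}$. ∎

All the comparisons in Section 3 come from the next theorem.

**Theorem 2.8.** Let $\tau\ge0$, and let $H:(\tau,\infty)\to(0,\infty)$ be differentiable and concave, with $(e^{H(u)}-1)/u$ increasing. Consider $n$ independent events with probabilities $e^{-H(x_i)}$, and let $\Phi_\ell(\boldsymbol x)$ be the probability that fewer than $\ell$ of them occur. If $j\le n$ and all coordinates of $\boldsymbol x$ and $\boldsymbol x^*$ exceed $\tau$, then
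$$
\boldsymbol x\succeq_j\boldsymbol x^*\ \Longrightarrow\ \Phi_\ell(\boldsymbol x)\le\Phi_\ell(\boldsymbol x^*),\qquad \ell=1,\dots,j.
$$

*Proof.* By Corollary 2.7 we may take $\ell=j$. Put $y_i=e^{H(x_i)}-1$. The derivative $\partial_i\Phi_j$ is $H'(x_i)e^{-H(x_i)}$ times the probability that exactly $j-1$ of the other events occur. That is,
$$
\partial_i\Phi_j(\boldsymbol x)=e^{-\sum_lH(x_l)}\,H'(x_i)\,e_{n-j}(\boldsymbol y_{[n]\setminus i}).
$$
By the assumptions, $H'(x_i)$ is nonnegative and decreasing in $i$, and $y_i/x_i$ is increasing in $i$. Hence (2.1) and Lemma 2.5 give
$$
\langle\nabla\Phi_j(\boldsymbol x),\boldsymbol v^a(\boldsymbol x)\rangle\ge e^{-\sum_lH(x_l)}\,H'(x_a)\,L(\boldsymbol y)\ge0 .
$$
This holds at every point of $\mathcal D_n\cap(\tau,\infty)^n$, so Lemma 2.6 completes the proof. ∎

## 3 Applications to the comparison of order statistics

Throughout this section $1\le j\le n$. The variables within each sample are independent, except in Section 3.4.

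### 3.1 Comparison of order statistics for the exponential distribution

We state the main result for proportional hazard rates. Exponential samples correspond to $\overline G(t)=e^{-t}$.

**Theorem 3.1.** Let $X_i$ and $X_i^*$ have survival functions $\overline G^{\lambda_i}$ and $\overline G^{\lambda_i^*}$, $i=1,\dots,n$. Then
$$
\boldsymbol\lambda\succeq_j\boldsymbol\lambda^*\ \Longrightarrow\ X_{k:n}\ge_{\rm st}X^*_{k:n}\quad\text{for }k=n-j+1,\dots,n.
$$
The same conclusion holds if $\boldsymbol\lambda+\tau\mathbf 1\succeq_j\boldsymbol\lambda^*+\tau\mathbf 1$ for some $\tau\ge0$.

*Proof.* Fix $t$ with $0<\overline G(t)<1$; the other values of $t$ are trivial. Let $H(u)=-(u-\tau)\log\overline G(t)$ for $u>\tau$. This function is affine, and
$$\frac{e^{H(u)}-1}{u}=\frac{e^{H(u)}-1}{u-\tau}\cdot\frac{u-\tau}{u}$$
is increasing. For the events $\{X_i>t\}$ we have $\Phi_\ell(\boldsymbol\lambda+\tau\mathbf 1)=P(X_{n-\ell+1:n}\le t)$. The result follows from Theorem 2.8. ∎

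In the rest of this subsection and in the next one, the samples are exponential. For $k=n-j+1$ we have the elementary estimates
$$
P(X_{k:n}\le t)\sim e_k(\boldsymbol\lambda)\,t^k\quad(t\downarrow0),\tag{3.1}
$$
$$
e^{-\sigma_j(\boldsymbol\lambda)t}\le P(X_{k:n}>t)\le\binom nj e^{-\sigma_j(\boldsymbol\lambda)t}.\tag{3.2}
$$
So the inequalities for $c_n$ and $c_j$ are always necessary for $X_{k:n}\ge_{\rm st}X^*_{k:n}$.

The three classical theorems follow from Theorem 3.1 and Lemma 2.2.

- The case $j=1$ is the theorem of Khaledi and Kochar [8].
- If $\boldsymbol\lambda^*=\mu\mathbf 1$, then Lemma 2.2(ii) and (3.1) show that $X_{k:n}\ge_{\rm st}X^*_{k:n}$ if and only if $e_k(\boldsymbol\lambda)\le\binom nk\mu^k$. This is the theorem of Bon and Păltănea [5].
- If $\boldsymbol\lambda\stackrel{\rm w}{\succeq}\boldsymbol\lambda^*$, then Lemma 2.2(iii) applies to $\boldsymbol\lambda$ and $\boldsymbol\lambda^*+\varepsilon\mathbf 1$. Taking $j=n$ and letting $\varepsilon\downarrow0$ gives the theorem of Pledger and Proschan [12].

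The theorem also yields a bound for arbitrary pairs of samples, and a characterization. Below, $X_{k:m}$ refers to the $m$ variables with the smallest rates.

**Corollary 3.2.** Let $k=n-j+1$.

(i) Put $\rho=\max_mM_m(\boldsymbol\lambda)/M_m(\boldsymbol\lambda^*)$. Then $\rho X_{k:n}\ge_{\rm st}X^*_{k:n}$. If the maximum is attained at $m=j$ or $m=n$, no smaller constant has this property.

(ii) Suppose that $c_m(\boldsymbol\lambda)\le c_m(\boldsymbol\lambda^*)$ for $m<j$; for $j=2$ this only says that $\lambda_1\le\lambda_1^*$. Then $\boldsymbol\lambda\succeq_j\boldsymbol\lambda^*$ if and only if $X_{m-j+1:m}\ge_{\rm st}X^*_{m-j+1:m}$ for all $m=j,\dots,n$.

*Proof.* For (i), note that $\boldsymbol\lambda/\rho\succeq_j\boldsymbol\lambda^*$, and use Theorem 3.1, (3.1) and (3.2). For (ii), apply Theorem 3.1 and (3.1) to the first $m$ variables. ∎

**Example 3.3.** Let $\boldsymbol\lambda=(1,4,5,12)$ and $\boldsymbol\lambda^*=(2,3,6,10)$. By Example 2.3, $X_{3:4}\ge_{\rm st}X^*_{3:4}$, although weak supermajorization fails. No homogeneous sample can be placed between the two either. By (3.1) and (3.2), its rate $\mu$ would have to satisfy both $4\mu^3\ge368$ and $2\mu\le5$.

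### 3.2 Optimality of the new orders

One may ask whether a suitable $f$-majorization could play the same role. The answer is negative for every order statistic except the maximum. Since $f$ and $-f$ define the same $f$-majorization, it suffices to consider increasing $f$.

**Theorem 3.4.** Let $k<n$, and let $f$ be continuous and strictly increasing on $(0,\infty)$. Suppose that $X_{k:n}\ge_{\rm st}X^*_{k:n}$ whenever $\boldsymbol\lambda$ $f$-majorizes $\boldsymbol\lambda^*$. Then $f$ is convex, and so weak $f$-supermajorization implies weak supermajorization.

*Proof.* For $0<s<u$, define $w$ by $2f(w)=f(s)+f(u)$. Then $(s,u,u,\dots,u)$ $f$-majorizes $(w,w,u,\dots,u)$. Since $j=n-k+1\ge2$, (3.2) gives $s+u\le2w$. Thus $f$ is midpoint convex, hence convex. The last claim is Lemma 2.2(i) of [3]; see also [11, 5.A.2]. ∎

By (3.1), the polynomials $c_m$ with $m\ge j$ are dictated by early failures. The next lemma shows that the quadratic ones are dictated by late failures.

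**Lemma 3.5.** Let $n=j+1$ and $1\le m<j$. Suppose that $c_l(\boldsymbol\lambda)=c_l(\boldsymbol\lambda^*)$ for $m<l\le n$, and that $X_{2:n}\ge_{\rm st}X^*_{2:n}$. Then $c_m(\boldsymbol\lambda)\le c_m(\boldsymbol\lambda^*)$.

*Proof.* Put $\nu_i=\sigma_n-\lambda_i$, so that $c_j=\nu_n\le\dots\le\nu_1<\sigma_n$. Then
$$
P(X_{2:n}>t)=\sum_{i=1}^ne^{-\nu_it}-(n-1)e^{-\sigma_nt}.
$$
Starred symbols will refer to $\boldsymbol\lambda^*$. For $1\le l<j$, direct expansion gives
$$
\Bigl(\sum_{i>l}\nu_i\Bigr)^2-(j-l)\sum_{i>l}\nu_i^2=c_l+2(j-l)c_n .
$$
The left side is a polynomial of degree at most two in $\nu_{l+1}$, with derivative $2\sigma_l+2(j-l)\lambda_{l+1}>0$. If $\nu_i=\nu_i^*$ for $i>l+1$, this derivative is positive at both $\nu_{l+1}$ and $\nu^*_{l+1}$, and hence between them. In that case $\nu_{l+1}-\nu_{l+1}^*$ has the sign of $c_l-c_l^*$.

Starting from $\nu_n=\nu_n^*$, we obtain $\nu_i=\nu_i^*$ for all $i>m+1$. If $c_m>c_m^*$, then also $\nu_{m+1}>\nu^*_{m+1}$. It follows that
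$$e^{\nu^*_{m+1}t}\,\bigl[P(X^*_{2:n}>t)-P(X_{2:n}>t)\bigr]$$
has a positive limit as $t\to\infty$, a contradiction. ∎

In particular, the quadratics cannot be replaced by partial sums. For $j=3$, the vectors $\boldsymbol\lambda=(1,3,4,41/8)$ and $\boldsymbol\lambda^*=(2,2,4,5)$ satisfy $\sigma_m\le\sigma^*_m$ for $m\le 2$, and both have $c_3=8$ and $c_4=60$. But $c_2=26>24=c_2^*$, so $X_{2:4}\ge_{\rm st}X^*_{2:4}$ fails.

More generally, let $\varphi_m:\mathcal D_m\to\mathbb R$, $m\ge1$, be arbitrary continuous functions. For $\boldsymbol x,\boldsymbol y\in\mathcal D_n$, write $\boldsymbol x\succeq_\varphi\boldsymbol y$ if
$$\varphi_m(x_1,\dots,x_m)\le\varphi_m(y_1,\dots,y_m),\qquad m=1,\dots,n.$$
Weak supermajorization, the $p$-larger order, reciprocal majorization and the orders $\succeq_j$ all have this form.

**Theorem 3.6.** Fix $j\ge1$. Suppose that, for every $n\ge j$ and all $\boldsymbol\lambda,\boldsymbol\lambda^*\in\mathcal D_n$,
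$$
\boldsymbol\lambda\succeq_j\boldsymbol\lambda^*\ \Longrightarrow\ \boldsymbol\lambda\succeq_\varphi\boldsymbol\lambda^*\ \Longrightarrow\ X_{n-j+1:n}\ge_{\rm st}X^*_{n-j+1:n}.
$$
Then $\succeq_\varphi$ coincides with $\succeq_j$.

*Proof.* Since $c_{m+1}$ is continuous and unbounded in its last variable, any two vectors of $\mathcal D_m$ can be extended to vectors of $\mathcal D_{m+1}$ with equal values of $c_{m+1}$. So the first implication also holds for $n<j$. It remains to prove the following statement for every $m$:

$(P_m)$ On $\mathcal D_m$, $\boldsymbol x\succeq_\varphi\boldsymbol y$ implies $c_m(\boldsymbol x)\le c_m(\boldsymbol y)$.

For $m\ge j$, this follows from (3.1).

We next show that $(P_m)$ makes $\varphi_m$ constant on the level sets of $c_m$. Let $c_m(\boldsymbol x)=c_m(\boldsymbol y)$. Choose $\boldsymbol u=(\varepsilon,\dots,\varepsilon,u_m)\in\mathcal D_m$ with $\varepsilon\le\min(x_1,y_1)$ and with the same value of $c_m$. Then $\boldsymbol u\succeq_j\boldsymbol x$, so $\boldsymbol u\succeq_\varphi\boldsymbol x$. If $\varphi_m(\boldsymbol u)<\varphi_m(\boldsymbol x)$, a small increase of $u_m$ would contradict $(P_m)$. Hence $\varphi_m(\boldsymbol u)=\varphi_m(\boldsymbol x)$, and in the same way $\varphi_m(\boldsymbol u)=\varphi_m(\boldsymbol y)$.

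Now let $m<j$, assume $(P_{m+1}),\dots,(P_{j+1})$, and let $\boldsymbol x\succeq_\varphi\boldsymbol y$ in $\mathcal D_m$. Extend both vectors to $\mathcal D_{j+1}$ with equal values of $c_{m+1},\dots,c_{j+1}$. By the previous paragraph, the extensions are still ordered by $\succeq_\varphi$. Their second order statistics are therefore stochastically ordered, and Lemma 3.5 gives $(P_m)$. Downward induction on $m$ completes the proof. ∎

Theorem 3.6 says that no valid criterion of this form is strictly weaker than $\succeq_j$. It does not exclude valid criteria that are incomparable with $\succeq_j$, such as weak supermajorization for $j=3$. That criterion is recovered through the shift $\tau$ in Theorem 3.1.

### 3.3 Comparison of order statistics for the Fréchet, exponentiated scale and scale models

As in [3], we can apply the new orders after transforming the parameters. Powers of vectors are taken coordinatewise. The Fréchet distribution ${\rm Fr}(\mu,\lambda,\alpha)$ has distribution function $\exp\{-((t-\mu)/\lambda)^{-\alpha}\}$ for $t>\mu$. The exponentiated scale model ${\rm ES}(\alpha,\lambda)$ has distribution function $G(\lambda t)^\alpha$.

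**Theorem 3.7.** Let $X_i$ and $X_i^*$ have distribution functions $F^{x_i}$ and $F^{x_i^*}$. If $\boldsymbol x\succeq_j\boldsymbol x^*$, then $X_{k:n}\le_{\rm st}X^*_{k:n}$ for $k=1,\dots,j$. In particular, this conclusion holds in the following cases:

(i) $X_i\sim{\rm Fr}(\mu,\lambda_i,\alpha)$, $X^*_i\sim{\rm Fr}(\mu,\lambda^*_i,\alpha)$ and $\boldsymbol\lambda^\alpha\succeq_j(\boldsymbol\lambda^*)^\alpha$;

(ii) $X_i\sim{\rm ES}(\alpha_i,\lambda)$, $X^*_i\sim{\rm ES}(\alpha^*_i,\lambda)$ and $\boldsymbol\alpha\succeq_j\boldsymbol\alpha^*$.

*Proof.* For $0<F(t)<1$, apply Theorem 2.8 to the events $\{X_i\le t\}$, with $H(u)=-u\log F(t)$. Here $\Phi_k(\boldsymbol x)=P(X_{k:n}>t)$. ∎

The next result does not require proportional hazard rates.

**Theorem 3.8.** Let $X_i\sim G(\lambda_it)$ and $X_i^*\sim G(\lambda^*_it)$, where $G(0)=0$, $0<G<1$ on $(0,\infty)$, and $G$ has a continuous hazard rate $r$ on $(0,\infty)$. Suppose that, for some $\beta>0$, $t^{1-\beta}r(t)$ is decreasing and $t^{-\beta}G(t)/\overline G(t)$ is increasing. If $\boldsymbol\lambda^\beta\succeq_j(\boldsymbol\lambda^*)^\beta$, then $X_{k:n}\ge_{\rm st}X^*_{k:n}$ for $k\ge n-j+1$.

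*Proof.* Fix $t>0$, and let $H(u)=-\log\overline G(w)$ with $w=u^{1/\beta}t$. Then
$$H'(u)=\beta^{-1}t^\beta w^{1-\beta}r(w),\qquad \frac{e^{H(u)}-1}{u}=t^\beta w^{-\beta}\frac{G(w)}{\overline G(w)}.$$
So Theorem 2.8 applies to the events $\{X_i>t\}$, with $x_i=\lambda_i^\beta$. ∎

The assumptions hold for the Weibull distribution with shape $\beta$. They also hold for the Burr distributions $\overline G(t)=(1+t^\beta)^{-\gamma}$ with $\gamma\ge1$, which include the log-logistic distribution.

### 3.4 Dependent samples with an Archimedean copula

Let $\phi$ be a completely monotone Archimedean generator, so that $\phi(s)=\mathbb E\,e^{-sZ}$ for a positive random variable $Z$. Let $\psi=\phi^{-1}$.

**Theorem 3.9.** Let $\boldsymbol X$ and $\boldsymbol X^*$ have the Archimedean copula with generator $\phi$. Suppose that their marginal distribution functions are $\phi(x_i\psi(F))$ and $\phi(x_i^*\psi(F))$, for a common distribution function $F$. If $\boldsymbol x\succeq_j\boldsymbol x^*$, then $X_{k:n}\le_{\rm st}X^*_{k:n}$ for $k=1,\dots,j$.

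*Proof.* We use the frailty representation of Marshall and Olkin [10]. The joint distribution function of $\boldsymbol X$ is
$$\phi\Bigl(\sum_ix_i\psi(F(t_i))\Bigr)=\mathbb E\prod_iF_Z(t_i)^{x_i},\qquad F_Z=e^{-Z\psi(F)},$$
and similarly for $\boldsymbol X^*$. Apply Theorem 3.7 conditionally on $Z$ and take expectations. ∎

For example, take ${\rm ES}(\alpha_i,\lambda)$ marginals and the Gumbel generator $\phi(s)=\exp(-s^{1/\vartheta})$, $\vartheta\ge1$. The condition then reads $\boldsymbol\alpha^\vartheta\succeq_j(\boldsymbol\alpha^*)^\vartheta$.

## 4 Conclusions

We have associated with the $j$th largest order statistic a majorization order defined by $n$ polynomial inequalities. For exponential samples it implies the usual stochastic order, it is exact when the second sample is homogeneous, and it cannot be weakened in the sense of Theorem 3.6. The orders form a chain that ends with the $p$-larger order, and the theorems of Pledger–Proschan, Khaledi–Kochar and Bon–Păltănea follow from a single comparison theorem. We have not obtained a necessary and sufficient condition for one fixed order statistic of two arbitrary heterogeneous samples.
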